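\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\proj}{\mathrm{proj}_{\mathcal{U}}}
\newcommand{\ws}[1]{\langle #1\rangle}
\newcommand{\app}[2]{\section*{Appendix #1. #2}\renewcommand{\theequation}{#1.\arabic{equation}}\setcounter{equation}{0}}

\title{Exact convergence and sharp relinearization periods\\ in sequential feedback optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential feedback optimization steers a nonlinear plant toward an optimal steady state, using sensitivities obtained by linearizing the plant along its trajectory. For a constant step size $\alpha$, the guarantees of Huang and Grammatico require a small-gain condition and give convergence to a neighborhood of the optimum. This neighborhood grows with the number $T$ of steps between linearizations. We prove that, under the same hypotheses, the steady-state error is zero for every linearization schedule. We then remove the small-gain and convexity hypotheses and find the exact stability limit on $\alpha T$ as $\alpha\to0$. Let $\ell$ measure the variation of the sensitivity. The limit is $2/\ell$ for nonconvex costs. For a $\mu$-strongly convex steady-state cost, it is $2/\ell$ if $\mu\le\ell$, it is $(\mu-\ell)^{-1}\ln(\mu/(2\ell-\mu))$ if $\ell<\mu<2\ell$, and it is infinite if $\mu\ge2\ell$. Finally, the algorithm reaches an $\epsilon$-stationary input from an initial gap $\Delta$ with $O(\ell\Delta/\epsilon^2)$ linearizations. In high dimension, no deterministic or randomized controller improves this order.
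\end{abstract}

\section{Introduction}

Power networks, process plants and wind farms are run for long periods near an equilibrium, so the choice of that equilibrium largely determines their performance. Computing it in advance is difficult when the dynamics are nonlinear and the disturbances are unknown. Feedback optimization (FO) instead places a gradient method in closed loop with the plant and evaluates the gradient on measurements \cite{survey}.

The gradient still involves the sensitivity of the steady state to the input. For a flow model such as WFSim \cite{wfsim}, evaluating this sensitivity costs much more than simulating one step. Huang and Grammatico \cite{HG} proposed sequential feedback optimization (SFO), which linearizes the plant at its current, transient state and may reuse the result for $T$ steps. Their main result \cite[Theorem 3.6]{HG} and its multi-timescale extension \cite[Theorem 4.1]{HG} bound the asymptotic error by a quantity that grows linearly with $T$.

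These bounds leave three questions open. They do not show whether the error is really there. They rest on a small-gain condition, so they do not show how large $T$ may be for a general plant. They also do not show whether another controller could manage with fewer linearizations. This paper answers these questions without changing the algorithm.

\subsection{Related work}

\textbf{Feedback Optimization.} With the exact sensitivity, convergence under timescale separation is established in \cite{timescale} in continuous time. In discrete time, \cite{carnevale} proves linear convergence for strongly convex costs and for convex costs with quadratic growth. A sensitivity that is never updated leads in general to an approximate solution \cite{colombino}. Model-free controllers avoid sensitivities, at a cost that depends on the input dimension \cite{modelfree}.

\textbf{Sequential Linearization.} The closest works are \cite{HG} and its successors. The hybrid scheme of \cite{hybrid} converges to a neighborhood under the same small-gain condition. The constant-step bound for the stochastic scheme \cite[Theorem III.5]{stochastic} keeps a bias even without noise or drift. Exact convergence is obtained there with diminishing steps, strong convexity and a linearization at every step \cite[Theorem III.7]{stochastic}. For $T=1$ and a sufficiently small gain, exact convergence is also within reach of general two-timescale arguments, such as those of \cite{carnevale} and of single-loop bilevel optimization \cite{bilevel}. Our contribution concerns the whole step-size range of \cite{HG} and, above all, outdated linearizations.

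\textbf{Derivative Reuse and Lower Bounds.} Amortizing an outdated derivative over a block of steps is the idea behind lazy Hessian methods \cite{lazy}. For a static map composed with a convex function, the prox-linear method has a Jacobian count of the same order as ours \cite{proxlinear}. Our lower bounds use resisting oracles \cite{NY}, the nonconvex chain of \cite{carmon}, and the quadratic chain of \cite{nesterov} with the dead zone of \cite{WS}. Recent related work treats exact function values in convex optimization \cite{kerger,dorn} and joint gradient--Hessian budgets \cite{wu}.

\subsection{Contributions}

We make three contributions.

\textbf{Exact Convergence for Every Schedule:} Under the hypotheses of \cite{HG}, both of its error bounds can be replaced by zero. The error contracts at each linearization, by a guaranteed factor that improves as the inner loop gets longer (Theorem~\ref{thm:exact}).

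\textbf{Sharp Limit on the Linearization Period:} Without a small-gain condition, we identify an explicit margin $\sigma$ that governs stability. If $\sigma>0$ and the step size meets an explicit bound, SFO converges to stationarity, and it converges linearly under a Polyak--\L ojasiewicz inequality (Theorem~\ref{thm:main}). If $\sigma<0$, it fails on a scalar plant (Theorem~\ref{thm:sharp}).

\textbf{Optimal Number of Linearizations:} We prove lower bounds for arbitrary controllers that combine linearizations with measurements. They match the nonconvex guarantee, and the contraction factor of the first result, up to absolute constants (Theorem~\ref{thm:lower}).

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:exact}--\ref{sec:lower} present the three results, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\textbf{Notations.} Norms are Euclidean or induced by the Euclidean norm, $\rho(\cdot)$ is the spectral radius, and $a_+:=\max\{a,0\}$. The projection onto $\U$ is $\proj$, and $N_\U(u)$ is the normal cone at $u$. For a vector-valued map, $\nabla$ denotes the Jacobian.

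\section{Problem formulation}\label{sec:problem}

Consider the plant
\begin{equation}\label{plant}
x^+=f(x,u)+w,\qquad y=x,
\end{equation}
where $x\in\R^n$, $u\in\U\subset\R^p$, $f$ is continuously differentiable, and $w$ is an unknown constant. The choice $y=x$ is the setting of the theorems in \cite{HG}. A constant output offset can be absorbed into the cost. The set $\U$ is convex and compact. We take it to have nonempty interior, since otherwise we can work in its affine hull.

\begin{assum}\label{ass:plant}
On $\R^n\times\U$, we have $\|\nabla_xf\|\le\rho_f\in(0,1)$ and $\|\nabla_uf\|\le G_u^f$. The maps $\nabla_xf$ and $\nabla_uf$ are Lipschitz with respect to $\|x-x'\|+\|u-u'\|$, with constants $L_{f,x}$ and $L_{f,u}$.
\end{assum}

Each $u\in\U$ then has a unique steady state $h(u)=f(h(u),u)+w$. The map $h$ is continuously differentiable and $\Gamma$-Lipschitz, where $\Gamma:=G_u^f/(1-\rho_f)$. Let $L_h\le\Gamma$ be any Lipschitz constant of $h$. The goal is to solve
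\begin{equation}\label{problem}
F^*:=\min_{u\in\U}F(u),\qquad F(u):=J(u,h(u)).
\end{equation}
We measure stationarity by $R(u):=\operatorname{dist}(0,\nabla F(u)+N_\U(u))$.

\begin{assum}\label{ass:cost}
On $\U\times\R^n$, the cost $J$ is differentiable and $\|\nabla_yJ\|\le G_y^J$. The maps $\nabla_uJ$ and $\nabla_yJ$ are Lipschitz with respect to $\|u-u'\|+\|y-y'\|$, with constants $L_{J,u}$ and $L_{J,y}$.
\end{assum}

The next assumption is made throughout \cite{HG}. We drop it in Theorem~\ref{thm:main}.

\begin{assum}\label{ass:monotone}
For each $y$, the map $\nabla_uJ(\cdot,y)$ is $\mu_J$-strongly monotone on $\U$, with $\mu_J>0$.
\end{assum}

Our results are expressed through the constants
\begin{gather*}
\ell_u:=\frac{G_y^J(1+L_h)L_{f,u}}{1-\rho_f},\qquad
\ell_x:=\frac{G_y^J(1+L_h)L_{f,x}}{1-\rho_f},\qquad
\ell:=\ell_u+\Gamma\ell_x,\\
C_2:=L_{J,u}+L_hL_{J,y},\qquad L:=(1+\Gamma)C_2+\ell .
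\end{gather*}
The number $\ell$ equals $G_y^JC$ in the notation of \cite{HG}. It measures the nonlinearity of the plant and, unlike $L$, does not involve the curvature of $J$. By an arbitrarily small increase of the constants, we may assume $\ell,\Gamma>0$.

With $q:=(1-2\alpha\mu_J+\alpha^2L_{J,u}^2)^{1/2}$, the small-gain condition of \cite[Lemma 3.4]{HG} reads
\begin{equation}\label{smallgain}
\rho(M)<1,\qquad
M:=\begin{bmatrix}q+\alpha(L_hL_{J,y}+\ell)&\alpha C_2\\ G_u^f&\rho_f\end{bmatrix}.
\end{equation}
Our convention $L_h\le\Gamma$ loses nothing, because $\rho(M)$ is nondecreasing in $L_h$.

\section{Sequential FO algorithm and exact convergence}\label{sec:exact}

\subsection{Algorithm design}

The steady-state gain of the linearization of \eqref{plant} at $(x,u)$ is
\[
S(x,u):=(I-\nabla_xf(x,u))^{-1}\nabla_uf(x,u),
\]
and $\nabla h(u)=S(h(u),u)$. Algorithm~\ref{alg} is the method of \cite{HG}, written for a general schedule. The choices $T_j\equiv1$ and $T_j\equiv T$ give Algorithms 1 and 2 of that paper.

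\begin{algorithm}[ht]
\caption{SFO with a general linearization schedule}\label{alg}
\textbf{Initialization:} $x_0\in\R^n$, $u_0\in\U$, $k_0=0$.\\
\textbf{Offline Phase:} Select $\alpha>0$ and integers $T_j\ge1$, and set $k_{j+1}=k_j+T_j$.\\
\textbf{Online Phase (for $j=0,1,\dots$):}
\begin{enumerate}
\item Linearize once: $S_j=S(x_{k_j},u_{k_j})$.
\item For $k=k_j,\dots,k_{j+1}-1$, measure $x_k$ and let
\begin{gather*}
d_k=\nabla_uJ(u_k,x_k)+S_j^\top\nabla_yJ(u_k,x_k),\\
u_{k+1}=\proj(u_k-\alpha d_k),\qquad x_{k+1}=f(x_k,u_k)+w.
\end{gather*}
\end{enumerate}
\end{algorithm}

\subsection{Convergence analysis}

We compare the closed loop directly with the optimal equilibrium. To do so under \eqref{smallgain} alone, we need a sensitivity estimate that separates state errors from input errors.

\begin{lem}\label{lem:sens}
Under Assumptions~\ref{ass:plant}--\ref{ass:cost}, for all $x\in\R^n$ and $u,v\in\U$,
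\begin{equation}\label{sens}
G_y^J\|S(x,u)-\nabla h(v)\|\le\ell_u\|u-v\|+\ell_x\|x-h(v)\|.
\end{equation}
Moreover, $\nabla F$ is $L$-Lipschitz on $\U$.
\end{lem}

\begin{thm}\label{thm:exact}
Let Assumptions~\ref{ass:plant}--\ref{ass:monotone} and condition \eqref{smallgain} hold. Then \eqref{problem} has a unique solution $u^*$, and
\[
\eta_0:=\frac{\alpha\ell}{1-q-\alpha L_hL_{J,y}-\alpha C_2\Gamma}\in(0,1).
\]
For each $\eta\in(\eta_0,1)$ there are $\omega>\Gamma$ and $r\in(0,1)$, independent of the schedule and of the initial condition, such that the error $E_k:=\max\{\|u_k-u^*\|,\|x_k-h(u^*)\|/\omega\}$ satisfies
\begin{equation}\label{contraction}
E_{k_j+t}\le\big(\eta+(1-\eta)r^t\big)E_{k_j},\qquad j\ge0,\quad 0\le t\le T_j.
\end{equation}
In particular, $(x_k,u_k)\to(h(u^*),u^*)$ for every schedule. The convergence is linear in $k$ if the $T_j$ are bounded.
\end{thm}

Thus the asymptotic errors estimated in \cite[Theorems 3.6 and 4.1]{HG} are zero. Under \eqref{smallgain}, neither $\alpha$ nor $T$ has to be traded against final accuracy. With long inner loops, the contraction factor per linearization can be brought arbitrarily close to $\eta_0$.

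\begin{rem}\label{rem:restrictive}
Condition \eqref{smallgain} restricts the problem as well as the step size. Since $q\ge1-\alpha\mu_J$ and $C_2\ge\mu_J$, the inclusion $\eta_0\in(0,1)$ gives $\mu_J(1-\Gamma)>\ell$. It therefore fails for every $\alpha$ if $\Gamma\ge1$ or $\mu_J\le\ell$. This matters for wind farm costs like that of \cite{HG}, where $\mu_J$ comes only from a small regularization term.
\end{rem}

\section{Multi-timescale FO and its sharp stability limit}\label{sec:multi}

We now drop Assumption~\ref{ass:monotone} and condition \eqref{smallgain}, and we take $T_j\equiv T$. Let $\mu>0$ be a strong convexity modulus of $F$ on $\U$ if one is available. Otherwise set $\mu=0$, in which case \emph{no convexity is assumed}. Define
\[
\nu:=(\mu-\ell)_+,\qquad \bar\mu:=\ell+\nu=\max\{\ell,\mu\}.
\]
Throughout this section we suppose that $\alpha\nu<1$, and we set
\begin{equation}\label{margin}
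\beta:=1-\alpha\nu,\qquad \Theta:=\alpha\sum_{t=0}^{T-1}\beta^t,\qquad
\sigma:=1-\frac{\bar\mu\,\Theta}{2}.
\end{equation}
For $\mu\le\ell$, the margin is simply $\sigma=1-\alpha\ell T/2$.

An outdated sensitivity causes a gradient error proportional to the distance traveled since the last linearization. A single step may therefore increase $F$, and the errors must be balanced over a whole inner loop. We do this with the weighted sum
\[
\ws{c_t}:=\alpha\sum_{t=0}^{T-1}\beta^{T-1-t}c_t,\qquad\text{so that }\ws{1}=\Theta,
\]
and the following inequality. For $\nu=0$, it is a discrete form of Opial's inequality \cite{opial}.

\begin{lem}\label{lem:opial}
Let $z_0=0$ and $z_{t+1}=\beta z_t+\alpha g_t$ in $\R^p$, and let $s_t:=\|z_{t+1}-z_t\|/\alpha$. Then
\[
\ws{2\|z_t\|\|g_t\|-\nu\|z_t\|^2}\le\Theta\ws{\|g_t\|^2},
\qquad \beta\ws{s_t^2}\le\ws{\|g_t\|^2}.
\]
\end{lem}

Our main result uses the Lyapunov function
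\[
W_k:=F(u_k)-F^*+\frac{\sigma(1-\rho_f)}{2\alpha\Gamma^2}\|x_k-h(u_k)\|^2 .
\]
If the plant starts at rest, then $W_0=F(u_0)-F^*$. Otherwise, holding $u_0$ before the start makes the second term decay geometrically, without any linearization.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold, and suppose that
\begin{equation}\label{condition}
\sigma>0,\qquad \alpha\le\frac{\sigma^2(1-\rho_f)}{25L}.
\end{equation}
Then, from every initial condition, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] We have $\|x_k-h(u_k)\|\to0$ and
\[
\sum_{k=1}^\infty R(u_k)^2\le\frac{112\,W_0}{\alpha\sigma\beta^{T-1}},
\]
where $\beta=1$ if $\mu\le\ell$. Every limit point of $(u_k)$ is stationary for \eqref{problem}.
\item[(ii)] Suppose that $F(u)-F^*\le R(u)^2/(2\mu')$ on $\U$ for some $\mu'\in(0,\bar\mu]$. This holds with $\mu'=\mu$ whenever $\mu>0$. Then
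\[
W_k\le\Big(1+\frac{\sigma\mu'\Theta}{132}\Big)^{-\lfloor k/T\rfloor}W_0\qquad\text{for all }k\ge0.
\]
\end{enumerate}
\end{thm}

For $T=1$ and $\mu=0$, condition \eqref{condition} holds whenever $\alpha\le(1-\rho_f)/(30L)$. Every problem satisfying Assumptions~\ref{ass:plant}--\ref{ass:cost} therefore admits a convergent constant step size. The next result shows that the margin $\sigma$ cannot be improved.

\begin{thm}\label{thm:sharp}
Let $\rho_f\in(0,1)$, $\ell>0$, $\mu\ge0$, $\alpha>0$ and $T\ge1$ satisfy $\alpha\nu<1$ and $\sigma<0$. There is a problem with $n=p=1$ and $\U=[-1,1]$ that satisfies Assumptions~\ref{ass:plant}--\ref{ass:monotone} with these values of $\rho_f$ and $\ell$, has $L\le2\bar\mu$ and $F(u)=\bar\mu u^2/2$, and on which Algorithm~\ref{alg} gives $|u_{jT}|\ge|u_0|$ for all $j$.
\end{thm}

\begin{rem}
Let $\alpha\to0$ with $\alpha T\to\theta\in(0,\infty)$. Then $\Theta\to(1-e^{-\nu\theta})/\nu$, read as $\theta$ if $\nu=0$. By Theorems~\ref{thm:main} and \ref{thm:sharp}, convergence is eventually guaranteed if $\theta<\theta^*$ and can fail if $\theta>\theta^*$, where
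\begin{equation}\label{threshold}
\theta^*=\begin{cases}
2/\ell,&0\le\mu\le\ell,\\[3pt]
\dfrac{1}{\mu-\ell}\ln\dfrac{\mu}{2\ell-\mu},&\ell<\mu<2\ell,\\[8pt]
\infty,&\mu\ge2\ell.
\end{cases}
\end{equation}
Strong convexity thus does not extend the admissible period until $\mu$ exceeds $\ell$. If $\mu>2\ell$, then $\Theta\le1/\nu$ gives $\sigma\ge(\mu-2\ell)/(2(\mu-\ell))$, so one step size works for all $T$.
\end{rem}

Running the algorithm at half of the limit $2/\ell$ gives the following count of linearizations.

\begin{cor}\label{cor:count}
Under Assumptions~\ref{ass:plant}--\ref{ass:cost}, take $\mu=0$, $\alpha\le(1-\rho_f)/(100L)$ and $T=\lfloor1/(\alpha\ell)\rfloor$. With $N$ linearizations, Algorithm~\ref{alg} achieves
\[
\min_{1\le k\le NT}R(u_k)^2\le\frac{230\,\ell\,W_0}{N}.
\]
\end{cor}

Indeed, these choices give $\sigma\ge1/2$ and $\alpha\ell T\ge0.99$, so Theorem~\ref{thm:main}(i) applies. For a plant that starts at rest, the curvature of $J$ affects the number of plant steps but does not enter this count.

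\section{Lower bounds on the number of linearizations}\label{sec:lower}

We now allow any controller. It knows $J$, $\U$, the initial condition and all constants, and it has unlimited computing power. It learns about the plant through queries at points $(x,u)\in\R^n\times\U$ of its choice. An \emph{evaluation} returns $f(x,u)+w$ exactly, which covers both a plant step and a simulated step. A \emph{linearization} also returns $\nabla_xf(x,u)$ and $\nabla_uf(x,u)$.

An \emph{$(N,K)$-controller} makes at most $N$ linearizations and $K$ evaluations, in any adaptive order, and then names a final input. Its \emph{inputs} are this final input and the $u$-components of its queries. Finite differences can imitate a linearization with about $p$ steady-state measurements, so a lower bound has to account for the ratio $K/p$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix an integer $m\ge1$ and numbers $\ell,\Delta>0$ and $\rho_f,\eta\in(0,1)$. There is $p_0$ such that, for every $p\ge p_0$ and every deterministic $(N,K)$-controller with
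\[
N+2K/p<m,
\]
there are two problems with contraction factor $\rho_f$ and $x_0=h(u_0)$, as follows.
\begin{enumerate}
\item[(i)] The first satisfies Assumptions~\ref{ass:plant}--\ref{ass:cost} with the given $\ell$, and $F(u_0)-F^*\le\Delta$. Every input $u$ of the controller has $R(u)^2\ge c\,\ell\Delta/m$.
\item[(ii)] The second satisfies the hypotheses of Theorem~\ref{thm:exact} with $\alpha=1$ and $\eta_0<\eta$. Every input $u$ of the controller has $\|u-u^*\|\ge(\eta/10)^m\|u_0-u^*\|>0$.
\end{enumerate}
For randomized $(N,K)$-controllers with $N<m$, each conclusion holds with probability at least $1/2$, with $p_0$ now depending also on $K$.
\end{thm}

The number of plant steps used by SFO does not depend on $p$. In high dimension, part (i) therefore shows that Corollary~\ref{cor:count} is optimal up to an absolute constant. Part (ii) shows that the factor $\eta$ per linearization in Theorem~\ref{thm:exact} cannot in general be replaced by anything smaller than $\eta/10$. Both statements apply to controllers that learn sensitivities from data or use random exploration.

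\section{Conclusion}\label{sec:conclusion}

Linearizing at transient states and reusing the result introduces no steady-state error under the hypotheses of \cite{HG}. Beyond those hypotheses, the linearization period is limited by stability, and \eqref{threshold} gives the exact limit for small steps. On nonconvex problems, SFO run at half of this limit uses an optimal order of linearizations.

Three points remain open here. We do not decide the case in which $\sigma\ge0$ but \eqref{condition} fails. We do not claim that the rate in Theorem~\ref{thm:main}(ii) is optimal when $\mu\ll\ell$. Our analysis also assumes, as \cite{HG} does, an exact model and a measured state.

\appendix

\app{A}{Proof of Lemma~\ref{lem:sens}}

Consider the mixed difference $D:=f(x,u)-f(x',u)-f(x,v)+f(x',v)$. Writing it as an integral of a difference of $\nabla_xf$, or of $\nabla_uf$, gives
\[
\|D\|\le\min\{L_{f,x},L_{f,u}\}\|x-x'\|\|u-v\|.
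\]
Hence $f(x,\cdot)-f(x',\cdot)$ is $L_{f,x}\|x-x'\|$-Lipschitz on $\U$, and $f(\cdot,u)-f(\cdot,v)$ is $L_{f,u}\|u-v\|$-Lipschitz on $\R^n$. Differentiating at interior points and extending by continuity, we get
\[
\|\nabla_uf(x,u)-\nabla_uf(x',u)\|\le L_{f,x}\|x-x'\|,\qquad
\|\nabla_xf(x,u)-\nabla_xf(x,v)\|\le L_{f,u}\|u-v\|.
\]
Let $A,B$ denote $\nabla_xf,\nabla_uf$ at $(x,u)$, and let $A',B'$ denote them at $(h(v),v)$. Changing one argument at a time, these bounds and Assumption~\ref{ass:plant} give
\[
\max\{\|A-A'\|,\|B-B'\|\}\le L_{f,u}\|u-v\|+L_{f,x}\|x-h(v)\|.
\]
Since $(I-A')\nabla h(v)=B'$, we have
\[
S(x,u)-\nabla h(v)=(I-A)^{-1}\big[B-B'+(A-A')\nabla h(v)\big].
\]
Now \eqref{sens} follows from $\|(I-A)^{-1}\|\le1/(1-\rho_f)$ and $\|\nabla h(v)\|\le L_h$.

Next, let $\hat S$ be any $n\times p$ matrix and let $d=\nabla_uJ(u,x)+\hat S^\top\nabla_yJ(u,x)$. Then
\begin{align}
d-\nabla F(v)={}&\big[\nabla_uJ(u,x)-\nabla_uJ(v,h(v))\big]
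+\nabla h(v)^\top\big[\nabla_yJ(u,x)-\nabla_yJ(v,h(v))\big]\notag\\
&+(\hat S-\nabla h(v))^\top\nabla_yJ(u,x).\label{split}
\end{align}
Taking $x=h(u)$ and $\hat S=S(h(u),u)$, and using \eqref{sens}, yields
\[
\|\nabla F(u)-\nabla F(v)\|\le\big((1+\Gamma)C_2+\ell_u+\Gamma\ell_x\big)\|u-v\|=L\|u-v\|.
\]

\app{B}{Proof of Theorem~\ref{thm:exact}}

Put $c_\omega:=q+\alpha L_hL_{J,y}+\alpha C_2\omega$. Condition \eqref{smallgain} implies
\[
0<\det(I-M)=(1-\rho_f)(1-c_\Gamma-\alpha\ell),
\]
so $\eta_0=\alpha\ell/(1-c_\Gamma)\in(0,1)$. Given $\eta\in(\eta_0,1)$, continuity provides $\omega>\Gamma$ with
\begin{equation}\label{omega}
c_\omega<1,\qquad\alpha(\ell_u+\omega\ell_x)\le\eta(1-c_\omega).
\end{equation}
Set $r:=\max\{c_\omega,\rho_f+G_u^f/\omega\}<1$.

Let $u^*$ be any minimizer of $F$ on $\U$, and let $x^*=h(u^*)$. Then $u^*=\proj(u^*-\alpha\nabla F(u^*))$. By Assumptions~\ref{ass:cost}--\ref{ass:monotone},
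\[
\|u_k-u^*-\alpha(\nabla_uJ(u_k,x_k)-\nabla_uJ(u^*,x_k))\|\le q\|u_k-u^*\|.
\]
Fix $k_j\le k<k_{j+1}$. Nonexpansiveness of the projection, \eqref{split} with $v=u^*$, and \eqref{sens} give
\begin{align*}
\|u_{k+1}-u^*\|\le{}&(q+\alpha L_hL_{J,y})\|u_k-u^*\|+\alpha C_2\|x_k-x^*\|\\
&+\alpha\ell_u\|u_{k_j}-u^*\|+\alpha\ell_x\|x_{k_j}-x^*\|.
\end{align*}
Also $\|x_{k+1}-x^*\|\le\rho_f\|x_k-x^*\|+G_u^f\|u_k-u^*\|$. By \eqref{omega},
\begin{equation}\label{two}
\|u_{k+1}-u^*\|\le c_\omega E_k+(1-c_\omega)\eta E_{k_j},\qquad
\|x_{k+1}-x^*\|/\omega\le rE_k.
\end{equation}
Inequality \eqref{contraction} is trivial for $t=0$. If it holds for $t$, then for $k=k_j+t$ both right-hand sides in \eqref{two} are at most $(\eta+(1-\eta)r^{t+1})E_{k_j}$. This proves \eqref{contraction} by induction.

Consequently, $E_k\le(\eta+(1-\eta)r)^jE_0$ for all $k\ge k_j$, which gives the convergence claims. The argument applies to every minimizer, and $(u_k)$ has only one limit. Hence the minimizer is unique.

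\app{C}{Proof of Lemma~\ref{lem:opial}}

Let $\Theta_t:=\alpha\sum_{i<t}\beta^i$, so that $\Theta_{t+1}=\beta\Theta_t+\alpha$ and $\Theta_t\le\Theta$ for $t\le T$. Define $Q_0:=0$ and
\[
Q_{t+1}:=\beta Q_t+\alpha\big(\Theta\|g_t\|^2-2\|z_t\|\|g_t\|+\nu\|z_t\|^2\big).
\]
The first assertion says that $Q_T\ge0$. We prove by induction that
\begin{equation}\label{storage}
Q_t\ge(\Theta/\Theta_t-1)\|z_t\|^2,\qquad1\le t\le T.
\end{equation}
For $t=1$, this holds because $Q_1=(\Theta/\Theta_1)\|z_1\|^2$. Suppose it holds for some $t<T$. Put $a=\|z_t\|$, $b=\|g_t\|$ and $A=\beta a+\alpha b\ge\|z_{t+1}\|$. The Cauchy--Schwarz inequality and a direct expansion give, respectively,
\[
\frac{A^2}{\Theta_{t+1}}\le\frac{\beta a^2}{\Theta_t}+\alpha b^2,\qquad
A^2=\beta a^2+\alpha(2ab-\nu a^2)+\alpha^2(b-\nu a)^2.
\]
Therefore
\[
Q_{t+1}\ge\Theta\Big(\frac{\beta a^2}{\Theta_t}+\alpha b^2\Big)-\big[\beta a^2+\alpha(2ab-\nu a^2)\big]
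\ge\Big(\frac{\Theta}{\Theta_{t+1}}-1\Big)A^2.
\]
The last coefficient is nonnegative, so \eqref{storage} holds for $t+1$.

For the second assertion, note that $s_t=\|g_t-\nu z_t\|$. Expanding the squares shows that
\[
\nu\|z_{t+1}\|^2=\beta\nu\|z_t\|^2+\alpha(\|g_t\|^2-\beta s_t^2).
\]
Unrolling this recursion gives $\ws{\|g_t\|^2}-\beta\ws{s_t^2}=\nu\|z_T\|^2\ge0$.

\app{D}{Proof of Theorem~\ref{thm:main}}

Put $H:=\alpha/(1-\rho_f)$ and $\gamma:=HL$. We have $\bar\mu\le L$ and $0<\sigma<1$. Hence \eqref{condition} gives
\begin{equation}\label{basic}
\alpha L\le\gamma\le\sigma^2/25,\qquad H\bar\mu\le\gamma,\qquad
\beta\ge\max\{\rho_f,24/25\},\qquad \ell\Theta\le\bar\mu\Theta<2.
\end{equation}
Consider one inner loop, and relabel its times as $t=0,\dots,T$. Define
\begin{gather*}
z_t:=u_t-u_0,\qquad g_t:=\frac{z_{t+1}-\beta z_t}{\alpha},\qquad
s_t:=\frac{\|u_{t+1}-u_t\|}{\alpha},\qquad \xi_t:=\frac{\|x_t-h(u_t)\|}{H\Gamma},\\
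Y:=\ws{\|g_t\|^2},\qquad \Xi:=\ws{s_t^2}+H(\xi_0^2-\xi_T^2).
\end{gather*}
Then $W_t=F(u_t)-F^*+\frac\sigma2H\xi_t^2$, and Lemma~\ref{lem:opial} gives $\ws{s_t^2}\le\frac{25}{24}Y$.

Apply \eqref{split} with $v=u_t$, then \eqref{sens}, and use $\|x_0-h(u_t)\|\le H\Gamma\xi_0+\Gamma\|z_t\|$. Since $H\Gamma C_2\le\gamma$ and $\Gamma\ell_x\le\ell$, the gradient error satisfies
\begin{equation}\label{error}
\varepsilon_t:=\|d_t-\nabla F(u_t)\|\le\ell\|z_t\|+b_t,\qquad b_t:=\gamma\xi_t+H\ell\xi_0.
\end{equation}

\emph{Step 1: change of the cost.} The point $\hat u:=\beta u_t+(1-\beta)u_0$ belongs to $\U$. Moreover, $u_{t+1}-\hat u=\alpha g_t$ and $u_{t+1}-u_t=\alpha(g_t-\nu z_t)$. Testing the projection inequality at $\hat u$ gives
\[
d_t^\top g_t\le-\|g_t\|^2+\nu z_t^\top g_t.
\]
Since $\nabla F$ is $L$-Lipschitz,
\[
F(u_{t+1})\le F(u_t)+\alpha\nabla F(u_t)^\top g_t-\alpha\nu\nabla F(u_t)^\top z_t+\tfrac12\alpha^2Ls_t^2.
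\]
If $\nu=0$, the third term vanishes. If $\nu>0$, then $\bar\mu=\mu$, and strong convexity gives
\[
-\nabla F(u_t)^\top z_t\le F(u_0)-F(u_t)-\tfrac{\bar\mu}2\|z_t\|^2.
\]
In both cases, \eqref{error} and $\ell+\nu=\bar\mu$ show that $P_t:=F(u_t)-F(u_0)$ satisfies
\[
P_{t+1}\le\beta P_t+\alpha\Big[-\|g_t\|^2+\frac{\bar\mu}2\big(2\|z_t\|\|g_t\|-\nu\|z_t\|^2\big)+b_t\|g_t\|+\frac\gamma2s_t^2\Big].
\]
Unrolling from $P_0=0$ and applying Lemma~\ref{lem:opial}, we obtain
\begin{equation}\label{cost}
P_T\le-\sigma Y+\ws{b_t\|g_t\|}+\tfrac\gamma2\ws{s_t^2}.
\end{equation}

\emph{Step 2: the plant transient.} Contractivity gives
\[
\|x_{t+1}-h(u_{t+1})\|\le\rho_f\|x_t-h(u_t)\|+\alpha\Gamma s_t.
\]
Thus $\xi_{t+1}\le\rho_f\xi_t+(1-\rho_f)s_t$, and by convexity of the square,
\begin{equation}\label{filter}
\xi_{t+1}^2\le\rho_f\xi_t^2+(1-\rho_f)s_t^2.
\end{equation}
We use \eqref{filter} in two ways. First, since $H\nu\le\gamma$, it implies
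\[
H(\xi_{t+1}^2-\xi_0^2)\le\beta H(\xi_t^2-\xi_0^2)+\alpha\big(s_t^2-(1-\gamma)\xi_t^2\big).
\]
Unrolling gives
\begin{equation}\label{xi}
0\le(1-\gamma)\ws{\xi_t^2}\le\Xi.
\end{equation}
Second, since $\rho_f\le\beta$, it implies $H\xi_T^2\le\rho_f^TH\xi_0^2+\ws{s_t^2}$, that is, $H(1-\rho_f^T)\xi_0^2\le\Xi$. Using $\rho_f^T\le1/(1+T(1-\rho_f))$ and $\Theta\le\alpha T$, we get
\[
\Theta\xi_0^2\le\frac\Theta H\Big(1+\frac1{T(1-\rho_f)}\Big)\Xi\le\Big(\frac\Theta H+1\Big)\Xi.
\]
By \eqref{basic}, it follows that $\ws{(H\ell\xi_0)^2}\le(2\gamma+\gamma^2)\Xi$. By \eqref{xi}, $\ws{(\gamma\xi_t)^2}\le\gamma\Xi/24$. The triangle inequality now yields
\begin{equation}\label{b}
\ws{b_t^2}^{1/2}\le2\sqrt{\gamma\Xi}\le\tfrac25\sigma\sqrt\Xi.
\end{equation}

\emph{Step 3: decrease of $W$.} By \eqref{b}, $\ws{b_t\|g_t\|}\le\frac\sigma5(Y+\Xi)$. Also $W_T-W_0=P_T+\frac\sigma2(\ws{s_t^2}-\Xi)$ and $\frac{\gamma+\sigma}2\ws{s_t^2}\le\frac{13}{24}\sigma Y$. With \eqref{cost}, this gives
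\begin{equation}\label{decrease}
W_T-W_0\le-\sigma\Big(1-\frac15-\frac{13}{24}\Big)Y-\frac{3\sigma}{10}\Xi\le-\frac\sigma4(Y+\Xi).
\end{equation}
Shortening the loop only decreases $\Theta$. Steps 1--3 therefore apply to every initial part of the loop with the same $\sigma$, and so $W_t\le W_0$ for $0\le t\le T$.

\emph{Step 4: stationarity.} We claim that $\ws{\ell^2\|z_t\|^2}^{1/2}\le4.1\sqrt Y$.

If $\nu\ge\ell/2$, then $\ell\|z_t\|\le2\nu\|z_t\|\le2(\|g_t\|+s_t)$. The claim follows because $2(1+\sqrt{25/24})<4.1$.

If $\nu<\ell/2$, then $1-\beta^T=\nu\Theta\le2\nu/(\ell+\nu)<2/3$, so all weights $\beta^{T-1-t}$ exceed $1/3$. The Cauchy--Schwarz inequality, applied to $z_t=\alpha\sum_{i<t}\beta^{t-1-i}g_i$, gives $\|z_t\|^2\le\Theta\alpha\sum_{i<t}\|g_i\|^2\le3\Theta Y$. Hence $\ws{\ell^2\|z_t\|^2}\le3\ell^2\Theta^2Y\le12Y$, and the claim holds again.

By \eqref{error} and \eqref{b}, $\ws{\varepsilon_t^2}^{1/2}\le4.1\sqrt Y+0.4\sqrt\Xi$. Since $(u_t-u_{t+1})/\alpha-d_t\in N_\U(u_{t+1})$, we have $R(u_{t+1})\le(1+\alpha L)s_t+\varepsilon_t$. Therefore $\ws{R(u_{t+1})^2}^{1/2}\le5.2\sqrt Y+0.4\sqrt\Xi$, and
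\begin{equation}\label{residual}
\ws{\varepsilon_t^2}\le17(Y+\Xi),\qquad\ws{R(u_{t+1})^2}\le28(Y+\Xi).
\end{equation}
By \eqref{decrease}, the sum of $Y+\Xi$ over all inner loops is at most $4/\sigma$ times the initial value of $W$. Every weight is at least $\beta^{T-1}$, so \eqref{residual} gives the bound in (i), and \eqref{xi} gives $\|x_k-h(u_k)\|\to0$. Limit points are stationary because $N_\U$ has a closed graph.

\emph{Step 5: the linear rate.} Testing the projection inequality at $u_i$ gives
\[
F(u_{i+1})-F(u_i)\le-\tfrac\alpha2s_i^2+\alpha s_i\varepsilon_i\le\tfrac\alpha2\varepsilon_i^2,
\]
and \eqref{filter} gives $H(\xi_{i+1}^2-\xi_i^2)\le\alpha s_i^2$. Under the hypothesis of (ii), for each $t<T$ we thus have
\[
W_T\le\frac{R(u_{t+1})^2}{2\mu'}+\frac H2\xi_t^2+\frac\alpha2\sum_{i=t}^{T-1}(\varepsilon_i^2+s_i^2).
\]
Exchanging the order of summation shows that $\ws{\alpha\sum_{i=t}^{T-1}c_i}\le\Theta\ws{c_t}$ for nonnegative $c_i$. Apply $\mu'\ws{\cdot}$ to the last display, and use $\mu'\Theta<2$ and $\mu'H\le\gamma$. With \eqref{xi}, \eqref{residual} and \eqref{decrease}, we obtain
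\[
\mu'\Theta W_T\le\tfrac12\ws{R(u_{t+1})^2}+\tfrac\gamma2\ws{\xi_t^2}+\ws{\varepsilon_t^2+s_t^2}
\le33(Y+\Xi)\le\frac{132}\sigma(W_0-W_T).
\]
Iterating over the inner loops, and using $W_t\le W_0$ within each loop, proves the rate in (ii).

Finally, suppose that $\mu>0$ and let $\zeta\in\nabla F(u)+N_\U(u)$. Then
\[
F^*\ge F(u)+\zeta^\top(u^*-u)+\tfrac\mu2\|u^*-u\|^2\ge F(u)-\|\zeta\|^2/(2\mu),
\]
so the hypothesis of (ii) holds with $\mu'=\mu$.

\app{E}{Proof of Theorem~\ref{thm:sharp}}

For $\kappa>0$, set $\ell':=\ell/(1+\kappa)$ and $\nu':=\bar\mu-\ell'>0$. Take $w=0$ and
\[
f(x,u)=\rho_fx+(1-\rho_f)\frac{\kappa u^2}2,\qquad J(u,y)=\frac{\nu'}2u^2+\frac{\ell'}\kappa y.
\]
The assumptions hold with $L_{f,x}=0$, $G_u^f=L_{f,u}=(1-\rho_f)\kappa$, $L_h=\Gamma=\kappa$, $G_y^J=\ell'/\kappa$, $\mu_J=L_{J,u}=\nu'$ and $L_{J,y}=1$. These constants give the prescribed $\ell$, and $F(u)=\bar\mu u^2/2$.

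Let $\Theta'_t:=\alpha\sum_{i<t}(1-\alpha\nu')^i$. As $\kappa\to0$, we have $\nu'\to\nu$, $L\to\bar\mu$ and $\Theta_T'\to\Theta$. Fix $\kappa$ so small that $\alpha\nu'<1$, $L\le2\bar\mu$ and $\bar\mu\Theta'_T>2$.

Here $S(x,u)=\kappa u$. An inner loop that starts at $u_0$ therefore follows
\[
u_{t+1}=\proj\big((1-\alpha\nu')u_t-\alpha\ell'u_0\big).
\]
By symmetry, let $u_0\ge0$. Without the projection, the iterates are $(1-\bar\mu\Theta_t')u_0$, a nonincreasing sequence. The update is nondecreasing in $u_t$, so once an iterate is clipped at $-1$, it stays there. Thus $u_T=\max\{-1,(1-\bar\mu\Theta'_T)u_0\}$, and $|u_T|\ge|u_0|$. The same argument applies to every inner loop.

\app{F}{Proof of Theorem~\ref{thm:lower}}

\emph{Step 1: a family of plants.} Let $\Psi:\R^m\to\R$ have a $\lambda$-Lipschitz gradient. Suppose that, for some $\delta>0$ and every $j\in\{1,\dots,m\}$,
\begin{equation}\label{chain}
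\max_{i\ge j}|z_i|\le\delta\quad\Longrightarrow\quad\Psi(z)=\Psi(z_1,\dots,z_j,0,\dots,0).
\end{equation}
Let $\U$ be the ball of radius $D$ centered at $u_0=0$. For a matrix $V=[v_1,\dots,v_m]\in\R^{p\times m}$ with orthonormal columns, put
\[
\psi(u):=\Psi(V^\top u),\qquad\psi_j(u):=\Psi(v_1^\top u,\dots,v_j^\top u,0,\dots,0),\quad 0\le j\le m.
\]
For $G>0$ and $a\in\{0,1\}$, take $w=0$, $x_0=\Psi(0)/G$ and
\begin{equation}\label{hard}
f(x,u)=\rho_fx+(1-\rho_f)\psi(u)/G,\qquad J(u,y)=\tfrac a2\|u\|^2+Gy.
\end{equation}
Then $x_0=h(u_0)$ and $F(u)=\frac a2\|u\|^2+\psi(u)$. Assumptions~\ref{ass:plant}--\ref{ass:cost} hold with
\begin{gather*}
L_h=\Gamma=\max_{\|z\|\le D}\|\nabla\Psi(z)\|/G,\qquad L_{f,x}=0,\qquad L_{f,u}=(1-\rho_f)\lambda/G,\\
G_y^J=G,\qquad L_{J,u}=L_{J,y}=1.
\end{gather*}
The constant $\ell$ of this problem is $(1+\Gamma)\lambda$. None of these data depend on $V$. An evaluation reveals only $\psi(u)$, and a linearization reveals only $\psi(u)$ and $\nabla\psi(u)$. By \eqref{chain},
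\begin{equation}\label{local}
\max_{i\ge j}|v_i^\top u|<\delta\quad\Longrightarrow\quad\psi=\psi_j\text{ near }u.
\end{equation}
We treat the final input as one more query. In Steps 2 and 3, we find $V$ such that
\begin{equation}\label{hidden}
|v_m^\top u|<\delta\quad\text{for every input $u$ of the controller.}
\end{equation}

\emph{Step 2: deterministic controllers.} Divide the queries into rounds. A round ends at a linearization, at its $\lceil p/2\rceil$-th evaluation, or at the final input, whichever comes first. Each round has at most $\lceil p/2\rceil$ queries, and there are at most $N+\lfloor2K/p\rfloor+1\le m$ rounds. Append empty rounds if there are fewer than $m$.

During round $j$, the vectors $v_1,\dots,v_{j-1}$ are already fixed, and we answer evaluations with $\psi_{j-1}$. Once the last query of the round is announced, we choose a unit vector $v_j$ with two properties:
\begin{itemize}
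\item it is orthogonal to $v_1,\dots,v_{j-1}$ and to all inputs of round $j$;
\item it satisfies $|v_j^\top u|<\delta$ for all inputs $u$ of earlier rounds.
\end{itemize}
If the last query is a linearization, we answer it with $\psi_j$ and $\nabla\psi_j$.

To see that $v_j$ exists, note that the first property leaves a subspace of dimension at least $p/2-m$. By the standard spherical cap bound, a uniform unit vector in this subspace violates the second property for a given $u\in\U$ with probability at most $2\exp(-(p/2-m)\delta^2/(2D^2))$. There are at most $mp$ earlier inputs. A union bound succeeds for all $p\ge p_0(m,D/\delta)$.

For an input $u$ of round $j$, we now have $v_j^\top u=0$ and $|v_i^\top u|<\delta$ for $i>j$. Thus $\psi_{j-1}(u)=\psi_j(u)$, and by \eqref{local} all answers agree with the plant \eqref{hard}. This proves \eqref{hidden}.

\emph{Step 3: randomized controllers.} Take $m$ mutually orthogonal subspaces of dimension $p':=\lfloor p/m\rfloor$. Draw the $v_i$ independently, with $v_i$ uniform on the unit sphere of the $i$-th subspace. There are at most $Q:=N+K+1$ queries, and we take $p'>Q$. Say that a query is in stage $j$ if exactly $j-1$ linearizations precede it, so that $j\le m$. Consider the modified run in which queries of stage $j$ are answered using $\psi_j$.

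Fix $i$, the random seed of the controller, and all columns other than $v_i$. Each input of stage at most $i$ depends on $v_i$ only through the numbers $v_i^\top u$ at earlier inputs. Apply Gram--Schmidt to the projections of these inputs onto the $i$-th subspace. This gives at most $Q$ orthonormal vectors $e_t$, each determined by $v_i^\top e_1,\dots,v_i^\top e_{t-1}$. Conditionally on these numbers, the component of $v_i$ orthogonal to $e_1,\dots,e_{t-1}$ is uniform on a sphere of radius at most one, in a space of dimension at least $p'-Q$. Hence
\[
\mathbb E\sum_t(v_i^\top e_t)^2\le\frac Q{p'-Q}.
\]
Every input $u$ of stage at most $i$ satisfies $(v_i^\top u)^2\le D^2\sum_t(v_i^\top e_t)^2$. By Markov's inequality and a union bound, the probability that $|v_i^\top u|\ge\delta$ for some $i$ and some such input is at most $mD^2Q/(\delta^2(p'-Q))$. This is at most $1/2$ for large $p$.

Outside this event, \eqref{local} shows that the modified run is the true run, and \eqref{hidden} holds. By averaging over $V$, some fixed $V$ gives \eqref{hidden} with probability at least $1/2$ over the seed.

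\emph{Step 4: proof of (i).} We use the function of Carmon, Duchi, Hinder and Sidford,
\[
\bar f(z):=\sum_{i=1}^m\big[\chi(-z_{i-1})\Phi(-z_i)-\chi(z_{i-1})\Phi(z_i)\big],\qquad z_0:=1.
\]
Here $\chi(s)=0$ for $s\le1/2$, $\chi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$, and $\Phi(s)=\sqrt e\int_{-\infty}^se^{-t^2/2}dt$. By \cite[Lemmas 2 and 3]{carmon}, it has the following properties:
\begin{itemize}
\item $\bar f(0)-\inf\bar f\le12m$ and $\|\nabla\bar f\|\le23\sqrt m$;
\item $\nabla\bar f$ is $\ell_1$-Lipschitz, where $\ell_1$ is an absolute constant;
\item if $|z_m|<1$, then $|z_i|<1$ and $|\partial_i\bar f(z)|>1$ for some $i$.
\end{itemize}
Set
\[
\lambda=\frac\ell2,\qquad\kappa^2=\frac{\ell_1\Delta}{12m\lambda},\qquad
\Psi(z)=\frac{\lambda\kappa^2}{\ell_1}\bar f(z/\kappa),\qquad D=47\kappa\sqrt m,\qquad a=0.
\]
Choose $G$ so that $\Gamma=1$. The problem then has the prescribed $\ell$, its initial gap is at most $\Delta$, and \eqref{chain} holds with $\delta=\kappa/2$.

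Let $u$ satisfy \eqref{hidden}, and put $z=V^\top u/\kappa$. Each element of $\nabla F(u)+N_\U(u)$ has the form
\[
\frac{\lambda\kappa}{\ell_1}\big(V\nabla\bar f(z)+tu/\kappa\big),
\]
where $t\ge0$, and $t=0$ unless $\|u\|=D$. If $t\le1/2$, the third property provides $i$ such that the vector in parentheses has a component of modulus greater than $1/2$ along $v_i$. If $t>1/2$, its norm is at least $47\sqrt m/2-23\sqrt m\ge1/2$. Therefore
\[
R(u)^2\ge\frac{\lambda^2\kappa^2}{4\ell_1^2}=\frac{\ell\Delta}{96\ell_1m}.
\]

\emph{Step 5: proof of (ii).} Take $a=1$, $D=1$ and
\[
\Psi(z)=\frac\eta{16}\sum_{i=1}^m\big(|z_{i-1}-z_i|-2\delta\big)_+^2,\qquad z_0:=1.
\]
This function is convex, satisfies \eqref{chain}, and has a $\lambda$-Lipschitz gradient with $\lambda=\eta/2$. Assumption~\ref{ass:monotone} holds with $\mu_J=1$, so $q=0$ for $\alpha=1$. As $G\to\infty$, we have $\Gamma\to0$ and
\[
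M\to\begin{bmatrix}\eta/2&1\\0&\rho_f\end{bmatrix},\qquad\eta_0\to\eta/2.
\]
A large $G$ therefore gives \eqref{smallgain} and $\eta_0<\eta$.

Let $z^\delta$ minimize $\frac12\|z\|^2+\Psi(z)$ over $\R^m$. Strong convexity gives $\|z^\delta\|\le\|\nabla\Psi(0)\|\le1/8$. Hence $u^*=Vz^\delta$ and $\|u_0-u^*\|\le1/8$.

For $\delta=0$, replacing the coordinates by their absolute values does not increase the objective, so $z^0\ge0$. With the conventions $z^0_0:=1$ and $z^0_{m+1}:=z^0_m$, the optimality conditions read
\[
(1+\eta/4)z_i^0=(\eta/8)(z_{i-1}^0+z_{i+1}^0),\qquad1\le i\le m.
\]
Thus $z_i^0\ge(\eta/10)z_{i-1}^0$, and $z_m^0\ge(\eta/10)^m$. As $\delta\to0$, the gradient of $\Psi$ converges uniformly, so $z^\delta\to z^0$ by strong convexity. Fix $\delta>0$, depending only on $m$ and $\eta$, such that $z_m^\delta-\delta\ge\frac12(\eta/10)^m$. Then $u^*\ne u_0$, and every input satisfying \eqref{hidden} has
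\[
\|u-u^*\|\ge z_m^\delta-|v_m^\top u|\ge\tfrac12(\eta/10)^m\ge(\eta/10)^m\|u_0-u^*\|.
\]
This completes the proof.

\end{document}
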